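\documentclass[letterpaper]{article}

\usepackage[letterpaper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\cD}{{\mathcal{D}}}
\newcommand{\cG}{{\mathcal{G}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\cV}{{\mathcal{V}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Guaranteed Reachability\\ for Fully Actuated Systems with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A control system may be certain to reach some states even when its dynamics are largely unknown. Consider a control-affine system with inputs in the unit ball, fully actuated at its initial state, of which only the dynamics at that state and two Lipschitz bounds are known. Ornik showed that an explicit ball of velocities is available at every sufficiently close state, and thereby underapproximated the guaranteed reachability set. The existing proofs invert the unknown input matrix and control its inverse through perturbation theorems for singular values. We give a proof that inverts only the known matrix and requires no lemmas or perturbation theorems: if the best available velocity misses a target, aiming beyond the target leads to a better one. The same argument, paired with a rank-one construction, determines the guaranteed velocities exactly at all states covered by Ornik's theorem.
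\end{abstract}

\section{Introduction}

A vehicle that has just been damaged must select a destination before anyone can build a new model of it. Its controller may be able to measure how the vehicle responds to inputs at present, and physics may limit how quickly that response can change. A destination is a safe choice if every model compatible with these facts can reach it.

\cite{Orn19} formalized this question for control-affine systems and called the set of such destinations the \textit{guaranteed reachability set (GRS)}. The main theorem of that paper assumes unit-ball inputs and full actuation at the initial state. It provides a ball of velocities that all compatible models can produce, with a radius that decreases linearly in the distance from the initial state until it reaches zero. These balls define a known control system whose reachable states, within that distance, belong to the GRS. \cite{ShaOrn21} gave a more direct proof, the simplest of which we are aware, and extended the theorem to a class of underactuated systems. The result has since been carried over to manifolds \citep{ShaOrn24} and used for control synthesis \citep{Menetal24,Shaetal25}.

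Our contribution is a simpler proof of this theorem, with its hypotheses and constants unchanged. The proof consists of one choice of input and one inequality. Under the same hypotheses it also proves more: a velocity is guaranteed whenever it lies inside the initial velocity set with a margin equal to the Lipschitz error. We show that this condition is necessary as well.

Section~\ref{motiv} compares the argument with earlier ones, and Section~\ref{probst} fixes the setting. Section~\ref{gvel} contains the proof, followed by the exact description of guaranteed velocities. Section~\ref{reachse} deduces the underapproximation of the GRS. Section~\ref{exa} gives two examples, and Section~\ref{conc} concludes.

\textbf{Notation.} Vectors carry the Euclidean norm and matrices the induced norm. We write $\BB^n(c;r)$ for the closed ball in $\RR^n$ with center $c$ and radius $r$. The transpose and the Moore--Penrose pseudoinverse of $M$ are $M^T$ and $M^\dagger$, and $a+M\cS=\{a+Ms~|~s\in\cS\}$.

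\section{Motivation and Overview}
\label{motiv}

To certify a velocity $v$ at a state $x$, one must solve $\hat f(x)+\hat G(x)u=v$ with $\|u\|\leq 1$, knowing only that $\hat f(x)$ and $\hat G(x)$ are close to given values $f(0)$ and $G(0)$.

Earlier proofs do so by studying the unknown matrix $\hat G(x)$. \cite{Orn19} uses three lemmas: the first inscribes a ball in an ellipsoid, the second varies the matrix, and the third varies the drift. The Eckart--Young--Mirsky theorem supplies invertibility, and Weyl's inequality bounds the radius. \cite{ShaOrn21} use the same two theorems to show that $\hat G(x)$ has the same image as $G(0)$. They then solve for $u$ with a pseudoinverse, bound its norm by another application of Weyl's inequality, and reach the boundary of the region of validity by a limiting argument.

We compare velocities instead of matrices. An admissible input produces, at $x$, a velocity within a known distance $\delta$ of the one it produces at $0$. Thus, an input aimed a distance $\delta$ beyond $v$ cannot fall short of $v$ in the direction of aim. A compact convex set that does not fall short of $v$ in any direction contains $v$. Errors in the drift and in the input matrix are handled together, the rank of $\hat G(x)$ never enters, and there is no separate boundary case.

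The ingredients are classical. The geometric principle is an instance of the cancellation law for convex sets of \cite{Rad52}, which we do not need to invoke. Aiming along the direction given by a nearest point is familiar from differential games \citep{KraSub88}, as is subtracting the uncertainty from the control set \citep{Pon67}. In a related setting, \cite{ElKetal22} shrink a nominal reachable set by a bound on the deviation of trajectories. Underapproximations of the guaranteed velocities other than balls appear in \cite{ShaOrn21}; see also \cite{ShaOrn22}, which we have not consulted. What we add is the observation that the nearest-point argument replaces all of the matrix analysis in Ornik's theorem and loses no guaranteed velocity.

\section{Problem Statement}
\label{probst}

We adopt the setting of \cite{Orn19}. The system is
\begin{equation}
\label{consys}
\dot x=f(x)+G(x)u,\qquad x(0)=0,
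\end{equation}
where $f:\RR^n\to\RR^n$ and $G:\RR^n\to\RR^{n\times m}$ have Lipschitz bounds $L_f\geq0$ and $L_G\geq 0$. Control signals are measurable and take values in $\cU\subseteq\RR^m$. Trajectories are absolutely continuous and satisfy the dynamics almost everywhere.

\begin{assumption}
\label{ass}
We have $m=n$, matrix $G(0)$ is invertible, and $\cU=\BB^n(0;1)$.
\end{assumption}

Only $f(0)$, $G(0)$, $L_f$, and $L_G$ are known. Let $\cD_{con}$ consist of all pairs $(\hat f,\hat G)$ with these values at $0$ and these Lipschitz bounds. Let $R^{\hat f,\hat G}(T,0)$ be the set of states that \eqref{consys} can reach at time $T$ when $(f,G)$ is replaced by $(\hat f,\hat G)$.

\begin{problem}
\label{pro}
Given $T\geq 0$, use the known data to underapproximate the GRS
$$R^\cG(T,0)=\bigcap_{(\hat f,\hat G)\in\cD_{con}}R^{\hat f,\hat G}(T,0).$$
\end{problem}

\section{Guaranteed Velocities}
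\label{gvel}

The velocity set at the initial state and the \textit{guaranteed velocity set} at $x$ are, respectively,
$$\cV_0=f(0)+G(0)\cU,\qquad \cV^\cG_x=\bigcap_{(\hat f,\hat G)\in\cD_{con}}\left(\hat f(x)+\hat G(x)\cU\right).$$
Throughout this section we fix $x\in\RR^n$ and abbreviate
$$\sigma=\|G(0)^{-1}\|^{-1},\qquad \delta=(L_f+L_G)\|x\|.$$
The second claim below is Theorem~1 of \cite{Orn19}.

\begin{theorem}
\label{main}
Let Assumption~\ref{ass} hold. If $\BB^n(v;\delta)\subseteq\cV_0$, then $v\in\cV^\cG_x$. In particular, if $\delta\leq\sigma$, then
$$\BB^n(f(0);\sigma-\delta)\subseteq\cV^\cG_x.$$
\end{theorem}

\begin{proof}
Fix $(\hat f,\hat G)\in\cD_{con}$, and let $p$ be the point nearest to $v$ in the compact convex set $K=\hat f(x)+\hat G(x)\cU$. Suppose that $p\neq v$, and put $e=(v-p)/\|v-p\|$. By hypothesis, $v+\delta e=f(0)+G(0)u$ for some $u\in\cU$. At $x$, the same input produces $q=\hat f(x)+\hat G(x)u\in K$, which is within $L_f\|x\|+L_G\|x\|=\delta$ of $v+\delta e$. Hence,
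$$e^T(q-p)\geq e^T(v+\delta e-p)-\delta=\|v-p\|>0.$$
Thus $q-p$ makes an acute angle with $v-p$, so a short step from $p$ towards $q$ gives a point of $K$ nearer to $v$. This contradiction shows that $v=p\in K$.

For the second claim, let $\|v-f(0)\|\leq\sigma-\delta$. Every $z\in\BB^n(v;\delta)$ then satisfies $\|z-f(0)\|\leq\sigma$, so $\|G(0)^{-1}(z-f(0))\|\leq1$ and $z\in\cV_0$.
\end{proof}

The proof of the main theorem is now complete, and Section~\ref{reachse} needs nothing further from this section.

\begin{remark}
The argument also covers the underactuated setting of \cite{ShaOrn21}. There, $G(0)\neq0$, $\cU=\BB^m(0;1)$, and $\cD_{con}$ is restricted so that all values of $\hat f$ and all columns of $\hat G$ lie in the image $\cS$ of $G(0)$. If $v\in\cS$, then $p$, $e$, and $v+\delta e$ lie in $\cS$, so the first paragraph of the proof only needs $\BB^n(v;\delta)\cap\cS\subseteq\cV_0$. Replacing $G(0)^{-1}$ by $G(0)^\dagger$ in the second paragraph and in the definition of $\sigma$ gives $\BB^n(f(0);\sigma-\delta)\cap\cS\subseteq\cV^\cG_x$ for $\delta\leq\sigma$. This inclusion contains both Theorem~1 and Corollary~1 of that paper.
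\end{remark}

\begin{remark}
For comparison, the earlier route can also be shortened under Assumption~\ref{ass}. For $v\in\BB^n(f(0);\sigma-\delta)$ and $w=v-\hat f(x)$, the triangle inequality gives $\|\hat G(x)u\|\geq(\sigma-L_G\|x\|)\|u\|\geq\|w\|\|u\|$ for all $u$. Either $w=0$ and the zero input works, or $\hat G(x)$ is injective, hence invertible, and $\|\hat G(x)^{-1}w\|\leq 1$. This version still inverts the unknown matrix, separates a degenerate case, and certifies only the ball.
\end{remark}

We next show that the first claim of Theorem~\ref{main} finds every guaranteed velocity. The construction uses the rank-one perturbation familiar from computing the distance of a matrix to singularity. It also recovers the maximality of the ball \citep[Proposition~2]{Orn19}.

\begin{proposition}
\label{exact}
Let Assumption~\ref{ass} hold and let $\delta\leq\sigma$. For $v\in\RR^n$, the following are equivalent:
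\begin{enumerate}[(i)]
\item $v\in\cV^\cG_x$,
\item $e^T(v-f(0))\leq\|G(0)^Te\|-\delta$ for every unit vector $e$,
\item $\BB^n(v;\delta)\subseteq\cV_0$.
\end{enumerate}
Moreover, $\cV^\cG_x$ contains no ball of radius greater than $\sigma-\delta$.
\end{proposition}

\begin{proof}
Since transposition preserves the matrix norm, $\min_{\|e\|=1}\|G(0)^Te\|=\sigma$.

Assume (i). Given a unit vector $e$, write $G(0)^Te=hw$ with $\|w\|=1$ and $h\geq\sigma$. The pair
$$\hat f(y)=f(0)-L_f\|y\|e,\qquad \hat G(y)=G(0)-L_G\|y\|ew^T$$
belongs to $\cD_{con}$, so $v=\hat f(x)+\hat G(x)u$ for some $u\in\cU$. As $h\geq L_G\|x\|$, we obtain
$$e^T(v-f(0))=-L_f\|x\|+(h-L_G\|x\|)w^Tu\leq h-\delta,$$
which is (ii).

Assume (ii), and write $z\in\BB^n(v;\delta)$ as $f(0)+G(0)u$ with $u\in\RR^n$. Then $e^TG(0)u\leq\|G(0)^Te\|$ for all unit vectors $e$ and, by scaling, for all $e$. Choosing $e$ with $G(0)^Te=u$ gives $\|u\|^2\leq\|u\|$. Hence $z\in\cV_0$, which proves (iii). Theorem~\ref{main} shows that (iii) implies (i).

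Finally, let $\BB^n(c;r)\subseteq\cV^\cG_x$. Take a unit vector $e$ with $\|G(0)^Te\|=\sigma$, choosing its sign so that $e^T(c-f(0))\geq0$. Applying (ii) to $c+re$ yields $r\leq\sigma-\delta$.
\end{proof}

\section{Reachable Set}
\label{reachse}

We now pass from velocities to states, following \cite{Orn19} and supplying two details that are omitted there: confinement of trajectories and measurability of the input. Define
$$g(s)=\max\{\sigma-(L_f+L_G)s,0\},\qquad \BB_{know}=\{x\in\RR^n~|~(L_f+L_G)\|x\|\leq\sigma\}.$$
Let $\overline R(T,0)$ be the reachable set at time $T$ of the known system
\begin{equation}
\label{proxy}
\dot x=f(0)+g(\|x\|)\overline u,\qquad x(0)=0,\qquad \overline u\in\cU.
\end{equation}

\begin{theorem}
\label{reach}
Under Assumption~\ref{ass}, $\overline R(T,0)\cap\BB_{know}\subseteq R^\cG(T,0)$ for every $T\geq0$.
\end{theorem}

\begin{proof}
Let $\phi$ be a trajectory of \eqref{proxy} with $\phi(T)\in\BB_{know}$. Outside $\BB_{know}$ its velocity is the constant $f(0)$. Any excursion from $\BB_{know}$ during $[0,T]$ would therefore be a line segment with both ends in this closed convex set, which is impossible. Hence $\phi([0,T])\subseteq\BB_{know}$.

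Fix $(\hat f,\hat G)\in\cD_{con}$. By Theorem~\ref{main}, for almost every $t\in[0,T]$ the equation $\dot\phi(t)=\hat f(\phi(t))+\hat G(\phi(t))u$ has a solution in $\cU$. Its solution of least norm,
$$u(t)=\hat G(\phi(t))^\dagger\left(\dot\phi(t)-\hat f(\phi(t))\right),$$
then also lies in $\cU$; set $u(t)=0$ at the remaining times. This signal is measurable because $M^\dagger=\lim_{k\to\infty}(M^TM+I/k)^{-1}M^T$ is a pointwise limit of continuous functions of $M$. Thus $\phi(T)\in R^{\hat f,\hat G}(T,0)$.
\end{proof}

Theorem~\ref{reach} is the answer to Problem~\ref{pro} given by \cite{Orn19}. That paper goes on to compute $\overline R(T,0)$ by standard Hamilton--Jacobi theory. We leave this step unchanged and recall it for completeness.

Let $F(y,u)$ be bounded and Lipschitz on $\RR^n\times\cU$, with every set $F(y,\cU)$ convex, and let $l:\RR^n\to\RR$ be continuous. Then $l$ attains a minimum $W(s,x)$ over the states that $\dot y=F(y,u)$ can reach from $x$ at time $s$ \citep{Fil62}. Moreover, $W$ is the unique continuous viscosity solution of $W_s+\max_{u\in\cU}(-W_x^TF(x,u))=0$ with $W(0,\cdot)=l$ \citep[Chapter~III]{BarCap97}. Take $F(y,u)=-f(0)-g(\|y\|)u$, the time reversal of \eqref{proxy}, and choose $l$ with $\{x~|~l(x)\leq0\}=\{0\}$. Then $\overline R(T,0)=\{x~|~W(T,x)\leq0\}$, where
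$$W_s+W_x^Tf(0)+g(\|x\|)\|W_x\|=0,\qquad W(0,\cdot)=l.$$
This is Theorem~2 of \cite{Orn19}, written in the time variable $s=-t$.

\section{Examples}
\label{exa}

The first example shows that the unknown matrix can be singular at a state covered by the theorem. The second shows how much the first claim of Theorem~\ref{main} can add to the ball.

\subsection{Loss of Actuation}

Let $n=1$, $f(0)=0$, $G(0)=1$, $L_f=0$, and $L_G=1$. At $x=1$ we have $\delta=\sigma=1$, and the consistent function $\hat G(y)=1-y$ vanishes. A proof that inverts $\hat G(x)$ must treat this state separately; in particular, Lemma~2 of \cite{Orn19} does not apply to it. The proof of Theorem~\ref{main} applies as written, and Proposition~\ref{exact} gives $\cV^\cG_x=\{0\}$.

\subsection{Unequal Actuators}

Let $f(0)=0$, $G(0)=\mathrm{diag}(3,1)$, $L_f=0.1$, $L_G=0.3$, and $x=(1,0)$. For these data, Figure~1 of \cite{Orn19} approximates $\cV^\cG_x$ by sampling. By Proposition~\ref{exact}, the set consists exactly of the points of the ellipse $\cV_0$ at distance at least $0.4$ from its boundary.

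For $|s|\leq3$, the squared distance from $(s,0)$ to that boundary is $\min_{|c|\leq1}\left((3c-s)^2+1-c^2\right)$. It equals $1-s^2/8$ if $|s|\leq8/3$, and is at most $1/9<0.4^2$ otherwise. Hence, $(s,0)$ is guaranteed exactly when $|s|\leq\sqrt{6.72}\approx2.59$, whereas the ball certifies only $|s|\leq0.6$.

\section{Conclusions and Future Work}
\label{conc}

The guaranteed ball of velocities follows from two facts: velocity sets are convex, and the velocity produced by a fixed input changes by at most $\delta$. Under Assumption~\ref{ass} and within $\BB_{know}$, these facts account for every guaranteed velocity. In particular, $\cV^\cG_x$ there depends on $L_f$ and $L_G$ only through their sum.

Our exact description concerns velocities. Different consistent systems may reach the same state along different paths, so we do not settle whether the reachable set of $\dot x\in\cV^\cG_x$ equals the GRS, a question raised by \cite{Orn19}. Proposition~\ref{exact} makes that inclusion explicit on $\BB_{know}$ and may help in answering it.

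\begin{thebibliography}{99}

\bibitem[Bardi and Capuzzo-Dolcetta(1997)]{BarCap97}
M.~Bardi and I.~Capuzzo-Dolcetta.
\newblock \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}.
\newblock Birkh\"auser, 1997.

\bibitem[El-Kebir et~al.(2022)]{ElKetal22}
H.~El-Kebir, A.~Pirosmanishvili, and M.~Ornik.
\newblock Online guaranteed reachable set approximation for systems with changed dynamics and control authority.
\newblock arXiv:2203.10220, 2022.

\bibitem[Filippov(1962)]{Fil62}
A.~F. Filippov.
\newblock On certain questions in the theory of optimal control.
\newblock \emph{Journal of SIAM, Series A: Control}, 1(1):76--84, 1962.

\bibitem[Krasovskii and Subbotin(1988)]{KraSub88}
N.~N. Krasovskii and A.~I. Subbotin.
\newblock \emph{Game-Theoretical Control Problems}.
\newblock Springer, 1988.

\bibitem[Meng et~al.(2024)]{Menetal24}
Y.~Meng, T.~Shafa, J.~Wei, and M.~Ornik.
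\newblock Online learning and control synthesis for reachable paths of unknown nonlinear systems.
\newblock arXiv:2403.03413, 2024.

\bibitem[Ornik(2019)]{Orn19}
M.~Ornik.
\newblock Guaranteed reachability for systems with unknown dynamics.
\newblock arXiv:1910.00803, 2019.

\bibitem[Pontryagin(1967)]{Pon67}
L.~S. Pontryagin.
\newblock Linear differential games, I.
\newblock \emph{Soviet Mathematics Doklady}, 8:769--771, 1967.

\bibitem[R{\aa}dstr{\"o}m(1952)]{Rad52}
H.~R{\aa}dstr{\"o}m.
\newblock An embedding theorem for spaces of convex sets.
\newblock \emph{Proceedings of the American Mathematical Society}, 3(1):165--169, 1952.

\bibitem[Shafa and Ornik(2021)]{ShaOrn21}
T.~Shafa and M.~Ornik.
\newblock Reachability of nonlinear systems with unknown dynamics.
\newblock arXiv:2108.11045, 2021. Published in \emph{IEEE Transactions on Automatic Control}, 68(4):2407--2414, 2023. Statement numbers refer to the preprint.

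\bibitem[Shafa and Ornik(2022)]{ShaOrn22}
T.~Shafa and M.~Ornik.
\newblock Maximal ellipsoid method for guaranteed reachability of unknown fully actuated systems.
\newblock In \emph{61st IEEE Conference on Decision and Control}, pages 5002--5007, 2022.

\bibitem[Shafa and Ornik(2024)]{ShaOrn24}
T.~Shafa and M.~Ornik.
\newblock Guaranteed reachability on Riemannian manifolds for unknown nonlinear systems.
\newblock arXiv:2404.09850, 2024.

\bibitem[Shafa et~al.(2025)]{Shaetal25}
T.~Shafa, Y.~Meng, and M.~Ornik.
\newblock Reachable predictive control: A novel control algorithm for nonlinear systems with unknown dynamics and its practical applications.
\newblock arXiv:2510.02623, 2025.

\end{thebibliography}

\end{document}
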